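# ADDITIVE QUANTILE REGRESSION WITHOUT SPARSITY: SHARP DIMENSION THRESHOLDS IN REPRODUCING KERNEL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

This paper studies additive quantile regression when too many covariates are active for the quantile function to be estimated. We show that the quantile effects of the individual covariates, and the entire heterogeneity of the response, can still be estimated. The $d$ covariates are independent with a known law, the response has slightly more than two moments, and the model is additive at all quantile levels. Neither sparsity nor a conditional density is assumed. For Sobolev-type kernels with eigenvalues of order $\ell^{-1/\alpha}$, consistent estimation from $n$ observations is possible if and only if $d^{1+\alpha}=o(n^2)$, and we determine the minimax rate whenever $d^{1+\alpha}\gtrsim n\log n$. In linear quantile regression, all slope functions can be estimated consistently if and only if $\log d=o(n)$. If additivity is assumed at a single level, consistency already fails at $d^{1+\alpha}=n^{1+\delta}$, and at $d=n^{1+\delta}$ in the linear case.

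*Keywords and phrases:* quantile regression, additive models, heterogeneity, non-crossing, deconvolution, minimax rates

## 1. Introduction

Quantile regression [10] is used in high dimensions largely to find heterogeneity, that is, covariates that change the spread or shape of the response and so act differently at different quantile levels. Additive models allow these effects to be nonlinear. When the dimension $d$ is large relative to the sample size $n$, the existing theory assumes that few covariates are active at the levels of interest.

For linear models, [1, 18, 8] treat a range of levels under sparsity, while results without sparsity, such as [7], take $d$ much smaller than $n$. Sparse additive quantile regression was studied by Kato [9] and by Lv, Lin, Lian and Huang [12]. The latter work in a reproducing kernel Hilbert space (RKHS) with eigenvalues of order $\ell^{-1/\alpha}$. With $s$ active covariates they obtain, up to a logarithmic factor, the excess risk $s\{n^{-1/(1+\alpha)}+(\log d)/n\}$, which is the minimax rate for the mean [14]. Their guarantees for individual components are deduced from this bound. For a single component of an additive mean, see [5], where sparsity is again assumed.

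The bound is void once $s^{1+\alpha}$ exceeds $n$, and then the quantile function cannot be estimated by any method. This situation is plausible in applications. The data in [12] have 536 patients and 17,814 genes, many of which may have small effects. However, the purpose of that analysis is to learn how particular genes act at particular levels, and it is not obvious that this requires an estimate of the whole function. For the mean it does not: with independent covariates, one simply regresses on the covariate of interest. Quantiles do not commute with averaging over the other covariates, so this device is unavailable.

In this paper we determine how many active covariates quantile regression can tolerate. The answer depends on whether the model is used at one level or at all levels.

| Model | Consistent estimation of covariate effects |
|---|---|
| Additive at one level | impossible if $d^{1+\alpha}\ge n^{1+\delta}$ |
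| Linear at one level | impossible if $d\ge n^{1+\delta}$ |
| Additive at all levels | possible if and only if $d^{1+\alpha}=o(n^2)$ |
| Linear at all levels | possible if and only if $\log d=o(n)$ |

Three facts underlie the positive results. First, quantile surfaces cannot cross, and this forces nearly all heterogeneity onto a number of covariates that does not depend on $d$. Second, the many small effects that cannot be estimated then act like Gaussian measurement error in the response, and the variance of this error can be estimated up to the $n^2$ threshold. Third, in the linear model this variance need not be estimated at all. If adding Gaussian noise nearly preserves linearity of the quantiles, it nearly preserves the slopes.

Several ingredients have precedents. Non-crossing on a cube is expressed as a constraint on coefficient differences in [2], and is related to the fused Lasso in [15]. The threshold $d=o(n^2)$ for explained variance in linear models appears in [4, 11, 17], and we use the same type of U-statistic. Logarithmic rates for Gaussian deconvolution are classical; see [3] for Wasserstein loss and [13] for unknown variance. The work closest to our third fact is that of Hausman, Liu, Luo and Palmer [6]. They identify a fixed-dimensional linear quantile model with errors in the response, under a condition that makes a coefficient vary with the level. We need, and prove, a quantitative statement that is uniform in the dimension and has no such condition.

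Our setting is more restrictive than that of [12] in three ways: the covariates are independent with a known law, the variance of the response is bounded, and additivity holds at every level. Theorem 4 shows that the last requirement cannot be dropped. The estimator uses an exhaustive search, and we make no claim of computational efficiency.

Section 2 gives the model and assumptions. Section 3 describes the estimator and states the results. Section 4 contains the proofs.

## 2. Model and Assumptions

We observe independent copies $(x^{(i)},y^{(i)})$, $i\le n$, of $(x,y)$. The coordinates of $x=(x_1,\dots,x_d)$ are independent with a known law $\nu$, whose support is a compact set $\mathrm X$. Let $\mathcal H_K$ be an RKHS of $\nu$-centered functions with a continuous kernel satisfying $K(t,t)\le1$, so that $\|u\|_\infty\le\|u\|_K$. Write
$$K(t,t')=\sum_{\ell}b_\ell\psi_\ell(t)\psi_\ell(t'),$$
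with $b_\ell$ nonincreasing and $\psi_\ell$ orthonormal in $L^2(\nu)$.

The conditional quantile function of $y$ is
$$Q(\tau|x)=f_0(\tau)+\sum_{j=1}^d f_j(\tau,x_j),\qquad f_j(\tau,\cdot)\in\mathcal H_K,\quad 0<\tau<1. \tag{2.1}$$
Thus we may write $y=Q(U|x)$, with $U$ uniform on $(0,1)$ and independent of $x$. By continuity, $Q(\cdot|x)$ is nondecreasing for every $x\in\mathrm X^d$. The norm $\|\cdot\|_q$ is the $L^q$ norm over all free arguments, with $\tau$ uniform and $x\sim\nu^d$.

Fix $B_0>0$ and $0<\kappa<1/2$, and put $B(\tau)=B_0\{\tau(1-\tau)\}^{-\kappa}$. Let $\mathcal P_d$ be the class of models (2.1) such that
$$\|Q(\tau|\cdot)\|_2\le B(\tau),\qquad \max_{j\ge1}\|f_j(\tau,\cdot)\|_K\le B(\tau)\qquad\text{for all }\tau. \tag{2.2}$$
All covariates may be active at all levels, and the conditional laws may have atoms. Additive location-scale models with $t_3$ errors are covered by $\kappa=1/3$.

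We separate location from heterogeneity by setting, for $0\le j\le d$,
$$g_j=\int_0^1f_j(\tau,\cdot)\,d\tau,\qquad h_j=f_j-g_j,\qquad g=\sum_{j=0}^d g_j,\qquad H=\sum_{j=0}^d h_j .$$
Then $g(x)=\mathbb E[y|x]$, and the *heterogeneity function* $H=Q-g$ is the conditional quantile function of $y-g(x)$. It determines every difference $Q(\tau|x)-Q(\tau'|x)$. Let $\mathcal G_d$ be the set of heterogeneity functions of models in $\mathcal P_d$.

The first two assumptions are those of [12], with a lower bound on the eigenvalues added.

ASSUMPTION 1 **(Spectral decay).** For some $0<\alpha<1$ and $c_0,C_0>0$, we have $c_0\ell^{-1/\alpha}\le b_\ell\le C_0\ell^{-1/\alpha}$ for all $\ell$.

ASSUMPTION 2 **(Sup-norm bound).** $\|u\|_\infty\le C_1\|u\|_2^{1-\alpha}\|u\|_K^\alpha$ for all $u\in\mathcal H_K$.

ASSUMPTION 3 **(Richness).** There is a nonconstant positive function $u$ such that $u$ and $1/u$ both belong to $\mathbb R\oplus\mathcal H_K$.

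All three hold for the centered Sobolev space of order $1/(2\alpha)$ with $\nu$ uniform on $[0,1]$. Assumption 3 and the lower bound on $b_\ell$ are used only for lower bounds on the risk.

The *linear case* is $K(t,t')=tt'$ with $\nu$ uniform on $[-1,1]$. It satisfies Assumption 2 and the upper bound in Assumption 1, say with $\alpha=1/2$. In this case sums over eigenfunctions have one term.

Constants $c,C>0$ may change from line to line. They depend only on $K,\nu,B_0,\kappa$, unless stated otherwise. Throughout, $N=n/\log(ed)$, $Z$ is standard normal, and $|\cdot|$ is the Euclidean norm.

## 3. A Deconvolution Estimator and Main Results

We first show that heterogeneity is always approximately sparse. For $J\subseteq\{1,\dots,d\}$ write $H_J=h_0+\sum_{j\in J}h_j$.

PROPOSITION 1. *Every $H\in\mathcal G_d$ satisfies*
$$\sum_{j=1}^d\|h_j(\tau,\cdot)\|_2^{1+\alpha}\le CB(\tau)^{1+\alpha}. \tag{3.1}$$
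*Moreover, there is a constant $A$, independent of $d$, such that for $0<\epsilon\le1/2$:*

*(a) every $H\in\mathcal G_d$ has a set $J$ with $|J|\le\epsilon^{-A}$ and $\|H-H_J\|_2\le\epsilon$;*

*(b) $\mathcal G_d$ contains an $\epsilon$-net in $\|\cdot\|_2$ whose log-cardinality is at most $\epsilon^{-A}\log(ed)$.*

To define the estimator, put
$$\bar B=\int_0^1B,\qquad \bar v=4\bar B^2,\qquad \epsilon=N^{-(1-\alpha)/(12A+12)},\qquad T^2=\frac{\log(1/\epsilon)}{8\bar v}.$$
If $N$ is smaller than a suitable constant, return zero. Otherwise use one half of the sample in Step 1 and the other half in Steps 2 and 3.

*Step 1: remove the visible location effects.* Estimate $\mathbb Ey$ and $\mathbb E[y\psi_\ell(x_j)]$, for $j\le d$ and $\ell\le\lceil\sqrt N\rceil$, by medians of $\lceil C\log(edN)\rceil$ block means. Consider the functions in the span of $1$ and these $\psi_\ell(x_j)$ whose $L^2$ norm and component $K$-norms are at most $\bar B$. Let $\hat g$ be one whose coefficients are closest to the estimates in the maximum norm. Write
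$$\tilde y=y-\hat g(x),\qquad r_j=g_j-\hat g_j,\qquad r=\sum_{j=0}^d r_j,\qquad v=\sum_{j=1}^d\|r_j\|_2^2\le\bar v .$$
Each $r_j$ will be small, but $v$ need not be.

*Step 2: estimate the remaining variance.* Let $m=\lceil(dn^2)^{\alpha/(2+\alpha)}\rceil$ and $\Phi(x)=(\psi_\ell(x_j))_{j\le d,\ell\le m}$. Let $\tilde v$ be the average of $\tilde y^{(i)}\tilde y^{(i')}\langle\Phi(x^{(i)}),\Phi(x^{(i')})\rangle$ over pairs $i\ne i'$.

*Step 3: fit the conditional characteristic function.* Let $H'$ range over the net of Proposition 1, and $v'$ over an $\epsilon$-grid of $[0,\bar v]$. Define
$$\Gamma_{H',v'}(\omega,x)=e^{-v'\omega^2/2}\int_0^1e^{\mathrm i\omega H'(\tau|x)}d\tau .$$
Let $L_n(H',v')$ be the sample mean of
$$\frac1{2T}\int_{-T}^T\big|e^{\mathrm i\omega\tilde y}-\Gamma_{H',v'}(\omega,x)\big|^2d\omega .$$
Among the pairs with $L_n\le\min L_n+\sqrt\epsilon$, choose $(\hat H,\hat v)$ with $\hat v$ closest to $\tilde v$. Finally set $\hat f_j=\hat g_j+\hat h_j$.

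### 3.1. The Additive Model

Define
$$\rho_n=\Big(\frac{d^{1+\alpha}}{n^2}\Big)^{1/(4+2\alpha)}.$$

THEOREM 1. *Under Assumptions 1 and 2, if $N\ge2$, then*
$$\sup_{\mathcal P_d}\mathbb E\Big[\|\hat H-H\|_2+\max_{0\le j\le d}\|\hat f_j-f_j\|_2\Big]\le C\Big(\frac1{\sqrt{\log N}}+\rho_n\Big).$$

Both terms are necessary, even for one prespecified component.

THEOREM 2. *Let Assumptions 1–3 hold. If $n$ is large and $d^{1+\alpha}\ge Cn\log n$, then*
$$\inf_{\hat f_1}\sup_{\mathcal P_d}\mathbb E\|\hat f_1-f_1\|_2\ \asymp\ \inf_{\hat H}\sup_{\mathcal P_d}\mathbb E\|\hat H-H\|_2\ \asymp\ \min\Big\{1,\ \frac1{\sqrt{\log n}}+\rho_n\Big\}.$$
*For an arbitrary sequence $d=d_n$, either minimax risk tends to zero if and only if $d^{1+\alpha}=o(n^2)$.*

Thus, for $n\log n\ll d^{1+\alpha}\ll n^2$, the shape of the conditional law can be learned as a function of $x$, although its center cannot. The impossibility of learning the center follows from Lemma 2 below, applied to $n+1$ design points.

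The method also applies to sparse models of much larger ambient dimension.

COROLLARY 1. *Under Assumptions 1 and 2, suppose that at one fixed level $\tau_0$ at most $s$ components are nonzero. Let $N_1=n/\log(dn)\to\infty$ and $s=o(N_1^{2/(2+\alpha)})$. With a different choice of $\tilde v$, the risk in Theorem 1 tends to zero uniformly over these models.*

For polynomial $d$, this permits $s=o\{(n/\log n)^{2/(2+\alpha)}\}$, whereas the bound in [12] requires $s=o(n^{1/(1+\alpha)})$.

*Remark 1.* Suppose that $Q(\cdot|x)$ is Lipschitz near a given level $\tau$, uniformly in $x$, as it is when the conditional density is bounded below there. Averaging $\hat f_j$ over $[\tau-\eta,\tau+\eta]$ estimates $f_j(\tau,\cdot)$ with error $O(\eta+\eta^{-1/2}\|\hat f_j-f_j\|_2)$. Hence consistency also holds at that level.

*Remark 2.* We never use that $\mathrm X$ is one-dimensional. Each $x_j$ may be a block of dependent covariates, provided that the kernel on the block satisfies the assumptions.

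### 3.2. The Linear Model

In the linear case write $f_j(\tau,x_j)=\beta_j(\tau)x_j$ and $h_j(\tau,x_j)=\theta_j(\tau)x_j$, so that $\theta=\beta-\int_0^1\beta$. We omit Step 2 and set $\tilde v=0$.

THEOREM 3. *In the linear case, if $N\ge2$, then*
$$\sup_{\mathcal P_d}\mathbb E\int_0^1\Big\{|\hat\theta(\tau)-\theta(\tau)|+\max_{1\le j\le d}|\hat\beta_j(\tau)-\beta_j(\tau)|\Big\}d\tau\le\frac C{\sqrt{\log N}}.$$
*The minimax risk for this loss tends to zero if and only if $\log d=o(n)$. For $Cn\log n\le d\le e^{\sqrt n}$ it is of order $(\log n)^{-1/2}$, and the lower bound holds for $\beta_1$ alone.*

*Remark 3.* The intercept $f_0$ behaves differently. Step 2 with $m=1$ gives a consistent estimator when $d=o(n^2)$. The second construction in the proof of Theorem 2, with $m=m'=1$ and constant $u$, shows that this condition is necessary. The slopes therefore remain estimable when the amount of noise to be deconvolved is not.

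### 3.3. A Single Quantile Level

Fix $\tau\in(0,1)$. Let $\mathcal P_d(\tau)$ be the class of models
$$y=\mu+\sum_{j=1}^d f_j(x_j)+\varepsilon,\qquad \mathbb P(\varepsilon\le0|x)=\tau,$$
with $|\mu|\le1$, $\|f_j\|_K\le1$ and $\sum_j\|f_j\|_2^2\le1$. We also require that, given $x$, the density of $\varepsilon$ lies in $[1/2,2]$ on an interval of length one and vanishes elsewhere. This is the model of [12] with $s=d$ and well-behaved errors.

THEOREM 4. *Fix $\delta>0$. Suppose that Assumptions 1 and 2 hold and $d^{1+\alpha}\ge n^{1+\delta}$, or that we are in the linear case and $d\ge n^{1+\delta}$. Then, for large $n$,*
$$\inf_{\hat f_1}\sup_{\mathcal P_d(\tau)}\mathbb E\|\hat f_1-f_1\|_2\ge c(\tau,\delta)>0 .$$

The models used in the proof are additive at all levels in a neighborhood of $\tau$. Additivity on a short interval of levels is therefore insufficient as well.

## 4. Main Proofs

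We begin with some moment bounds. If $u=u_0+\sum_{j\ge1}u_j(x_j)$ with centered $u_j$, expanding the fourth power gives
$$\|u\|_4\le C\big(\|u\|_2+\max_{j\ge1}\|u_j\|_\infty\big). \tag{4.1}$$
Hence $\|Q(\tau|\cdot)\|_4+\|H(\tau|\cdot)\|_4\le CB(\tau)$. Independence and (2.2) also give $\mathbb E[y^2|x_j]\le C$.

Fix $p$ with $2<p<\min(4,1/\kappa)$. Then $\|H\|_p\le C$ on $\mathcal G_d$. By Hölder's inequality,
$$\|u\|_p\le C\quad\text{implies}\quad\|u\|_2\le C\|u\|_1^{c}. \tag{4.2}$$

### 4.1. Consequences of Non-Crossing

**Proof of Proposition 1.** For $\tau<\tau'$ put $u_j=f_j(\tau',\cdot)-f_j(\tau,\cdot)$. The function $u_0+\sum_{j\ge1}u_j$ is nonnegative on $\mathrm X^d$. Minimizing over each coordinate gives
$$\sum_{j=1}^d(-\inf u_j)\le f_0(\tau')-f_0(\tau). \tag{4.3}$$
Since $u_j$ is centered, $\|u_j\|_1\le2(-\inf u_j)$. Thus, for all $\tau,\tau'$,
$$\sum_{j=1}^d\|f_j(\tau,\cdot)-f_j(\tau',\cdot)\|_1\le2|f_0(\tau)-f_0(\tau')|.$$
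Integrating over $\tau'$ yields $\sum_{j\ge1}\|h_j(\tau,\cdot)\|_1\le CB(\tau)$. Assumption 2 and $\|u\|_2^2\le\|u\|_1\|u\|_\infty$ imply $\|u\|_2^{1+\alpha}\le C\|u\|_1\|u\|_K^\alpha$. This proves (3.1).

Next let $M\ge3$ be an integer and $\tau_k=k/M$. Define $H^M(\tau|x)=H(\tau_k|x)$ on $[\tau_k,\tau_{k+1})$ for $1\le k\le M-2$, and $H^M=0$ on the two end intervals. Monotonicity and a telescoping sum give
$$\|H-H^M\|_1\le\frac{h_0(\tau_{M-1})-h_0(\tau_1)}M+C\int_0^{1/M}B\le CM^{-1/2}.$$
Also $\|H^M\|_p\le C$, so $\|H-H^M\|_2\le CM^{-c}$ by (4.2).

At each $\tau_k$, discard the components with $j\ge1$ and $\|h_j(\tau_k,\cdot)\|_2\le\eta<1$. Since $B(\tau_k)\le C\sqrt M$, (3.1) shows that their squared norms sum to at most $CM\eta^{1-\alpha}$, and that at most $CM\eta^{-2}$ components remain. We can choose $M$ and $1/\eta$ polynomial in $1/\epsilon$ so that the total error is at most $\epsilon/4$. Let $J$ collect the indices that remain at some $\tau_k$. Part (a) follows because $H_J$ is the orthogonal projection of $H$ onto functions of $(\tau,x_J)$.

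For (b), truncate each remaining component to its first $m$ eigenfunctions, at a squared error of at most $CMb_m$. Then round the coefficients and the intercepts, all of which are bounded by $C\sqrt M$. With $m$ and the inverse mesh polynomial in $1/\epsilon$, the additional error is at most $\epsilon/4$. The result is specified by polynomially many indices in $\{1,\dots,d\}$ and polynomially many grid values. After enlarging $A$, we have a cover by balls of radius $\epsilon/2$ of the required cardinality. Choose a member of $\mathcal G_d$ from each ball that meets it. □

### 4.2. Upper Bounds for the Additive Model

We use a fixed smoothing variable $V$. Its density $q_V$ is the convolution of a multiple of $(1+t^2)^{-6}$ with an even Schwartz density whose Fourier transform is supported in $[-1,1]$. Thus $V$ is symmetric, its characteristic function $\varphi_V$ vanishes outside $[-1,1]$, and
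$$q_V(t)\asymp(1+t^2)^{-6},\qquad |q_V'|\le6q_V. \tag{4.4}$$
Let $v_0=\min(v,\hat v)$. With $U,Z,V$ independent of each other and of the data, put
$$\zeta=\sqrt{v-v_0}\,Z+V/T,\qquad \hat\zeta=\sqrt{\hat v-v_0}\,Z+V/T .$$
For fixed data and $x$, let $R(\cdot|x)$ and $\hat R(\cdot|x)$ be the quantile functions of $H(U|x)+\zeta$ and $\hat H(U|x)+\hat\zeta$.

PROPOSITION 2. *For large $N$ and any choice of the statistic $\tilde v$, with probability at least $1-2/N$,*
$$\max_{0\le j\le d}\|r_j\|_\infty\le CN^{-c},\qquad|\hat v-v|\le2|\tilde v-v|+\epsilon,\qquad\|R-\hat R\|_2\le CN^{-c}.$$

PROOF. The variables averaged in Step 1 have bounded variances, and their means are the coefficients of $g$. By the median-of-means bound and a union bound, with probability at least $1-1/N$ all errors are at most $C\sqrt{\log(edN)/n}\le CN^{-1/3}$. The truncation of $g$ is a candidate in Step 1. Since $b_\ell\le C/\ell$, it follows that
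$$\|r_j\|_2^2\le CN^{1/2-2/3}+CN^{-1/2}\le CN^{-1/6}.$$
Assumption 2 then gives
$$\max_j\|r_j\|_\infty\le CN^{-(1-\alpha)/12}=C\epsilon^{A+1}=:\lambda .$$
Condition on the first half of the sample and on this event.

Let $\langle\cdot,\cdot\rangle_T$ be the inner product that averages over $(x,U)$ and over $\omega$ uniform on $[-T,T]$. Put $\xi=e^{\mathrm i\omega\tilde y}$ and $\Gamma^*=\Gamma_{H,v}$. We claim that, for all $H'\in\mathcal G_d$ and $v'\ge0$,
$$|\langle\xi-\Gamma^*,\Gamma_{H',v'}\rangle_T|\le CT^3\epsilon . \tag{4.5}$$
Since $\tilde y=H(U|x)+r(x)$, the inner product is the average over $\omega$ of
$$\mathbb E\Big[\big(e^{\mathrm i\omega r(x)}-e^{-v\omega^2/2}\big)\,\Gamma_{H,0}\,\overline{\Gamma_{H',v'}}\Big].$$
Let $J$ be the union of the sets given by Proposition 1(a) for $H$ and $H'$. Replacing $H,H'$ by $H_J,H'_J$ changes this expectation by at most $CT\epsilon$. Replacing $r$ by $\sum_{j\notin J\cup\{0\}}r_j$ changes it by at most $T(|J|+1)\lambda\le CT\epsilon$.

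The last sum is independent of $x_J$, so the expectation now factorizes. By Lindeberg's replacement argument, the characteristic function of the sum is within $CT^3\sum_{j\ge1}\mathbb E|r_j|^3\le CT^3\lambda$ of that of a centered normal law with the same variance. This variance is within $|J|\lambda^2$ of $v$. This proves (4.5).

Let $L$ be the expectation of $L_n$. Expanding the square and using (4.5),
$$\big|L(H',v')-L(H,v)-\|\Gamma_{H',v'}-\Gamma^*\|_T^2\big|\le CT^3\epsilon .$$
By Hoeffding's inequality and Proposition 1(b), with probability at least $1-1/N$, all candidates in Step 3 satisfy
$$|L_n-L|\le C\sqrt{(\epsilon^{-A}+\log N)/N}\le\epsilon .$$
A candidate within $\epsilon$ of $(H,v)$ in each argument has $\|\Gamma_{H',v'}-\Gamma^*\|_T\le CT^2\epsilon$. For large $N$ it is therefore among the pairs retained in Step 3, which proves the bound on $|\hat v-v|$. Comparison with the same candidate gives
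$$\|\Gamma_{\hat H,\hat v}-\Gamma^*\|_T^2\le2\sqrt\epsilon .$$

Let $p_x,\hat p_x$ be the densities corresponding to $R(\cdot|x),\hat R(\cdot|x)$. Their characteristic functions are $\Gamma^*$ and $\Gamma_{\hat H,\hat v}$, each multiplied by $e^{v_0\omega^2/2}\varphi_V(\omega/T)$. Parseval's identity gives
$$\mathbb E_x\int(p_x-\hat p_x)^2\le CTe^{\bar vT^2}\sqrt\epsilon=CT\epsilon^{3/8}.$$
The $L^1$ distance between quantile functions is the 1-Wasserstein distance. Hence, by Kantorovich duality and the second moment bounds, for every $M>0$,
$$\|R-\hat R\|_1\le\mathbb E_x\int|t|\,|p_x(t)-\hat p_x(t)|\,dt\le CM^{3/2}(T\epsilon^{3/8})^{1/2}+C/M .$$
Take $M=\epsilon^{-1/16}$ and apply (4.2). □

**Proof of Theorem 1.** The quantile coupling minimizes mean squared distance, so $\|R-H\|_2\le\|\zeta\|_2$, and likewise for $\hat R$. On the event of Proposition 2,
$$\|\hat H-H\|_2\le C\big(|\tilde v-v|^{1/2}+T^{-1}\big). \tag{4.6}$$
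By orthogonality, $\|\hat f_j-f_j\|_2\le\|r_j\|_2+\|\hat H-H\|_2$. The loss is always bounded, and $T\asymp\sqrt{\log N}$. It thus suffices to prove $\mathbb E|\tilde v-v|\le C(\rho_n^2+n^{-1/2})$.

Condition on $\hat g$, and let $\Pi$ be the projection onto the span of the coordinates of $\Phi$. Then $\mathbb E\tilde v=\|\Pi r\|_2^2$, which is within $Cdm^{-1/\alpha}$ of $v$. The variance formula for U-statistics gives
$$\operatorname{Var}\tilde v\le\frac Cn\,\mathbb E[\tilde y^2(\Pi r)^2]+\frac C{n^2}\big\|\mathbb E[\tilde y^2\Phi\Phi^\top]\big\|_F^2 .$$
The first expectation is bounded, by (4.1) and the Cauchy–Schwarz inequality at each level.

In the matrix, each of the $d$ diagonal blocks has size $m$ and bounded operator norm, because $\mathbb E[\tilde y^2|x_j]\le C$. Let $a(\tau)=\mathbb E_x[\{Q(\tau|x)-\hat g(x)\}\Phi(x)]$. By additivity and independence, the off-diagonal blocks are those of $2\int a(\tau)a(\tau)^\top d\tau$. This matrix has Frobenius norm at most $C\int B^2\le C$. Therefore
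$$\mathbb E|\tilde v-v|\le C\big(dm^{-1/\alpha}+n^{-1/2}+\sqrt{dm}/n\big),$$
and the choice of $m$ finishes the proof. □

**Proof of Corollary 1.** By (4.6) it suffices to estimate $v$ consistently. We may enlarge $s$ so that $s\to\infty$. If $j$ is inactive at $\tau_0$, then $g_j=-h_j(\tau_0,\cdot)$. By (3.1), the values $\|g_j\|_2^2$, $j\ge1$, other than the $2s$ largest have sum $o(1)$.

For each $j$, form the U-statistic of Step 2 from $(x_j,y)$ alone, with $m=\lceil N_1^{2\alpha/(2+\alpha)}\rceil$. Compute it on $\lceil C\log(dn)\rceil$ disjoint blocks and take the median. The first expectation in the variance bound is now at most $C\|g_j\|_2^2$. So, with probability tending to one, every $\|g_j\|_2^2$ is estimated within
$$C\big(N_1^{-2/(2+\alpha)}+\|g_j\|_2N_1^{-1/2}\big).$$
Over any $2s$ indices these errors sum to $o(1)$. Thus the sum of the $2s$ largest estimates, or of all of them if $d<2s$, is consistent for $\sum_{j\ge1}\|g_j\|_2^2$. Finally,
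$$v=\sum_{j\ge1}\|g_j\|_2^2-2\,\mathbb E[y\{\hat g(x)-\hat g_0\}]+\sum_{j\ge1}\|\hat g_j\|_2^2,$$
and the expectation is estimated by a mean over the second half of the sample. □

### 4.3. Stability of Linear Quantile Models under Added Noise

Adding noise changes the ranks of the observations. The next lemma shows that this has little effect on any function of the rank that can still be predicted from the noisy observation.

LEMMA 1. *Let $a:(0,1)\to\mathbb R$ be nondecreasing, let $\Theta:(0,1)\to\mathbb R^d$, and let both be square integrable. Put $\zeta=\sigma Z+V/T$ with $\sigma\ge0$, and let $W=a(U)+\zeta$ have quantile function $R$. Define*
$$M(w)=\mathbb E[\Theta(U)\mid W=w],\qquad e^2=\mathbb E|\Theta(U)-M(W)|^2 .$$

*(a) $\mathbb E|\Theta(U)-M(R(U))|\le Ce$, with an absolute constant $C$.*

*(b) If $|\Theta(\tau)-\Theta(\tau')|\le L|a(\tau)-a(\tau')|$ for all $\tau,\tau'$, then*
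$$e^2\le L^2\,\mathbb E\zeta^2,\qquad \mathbb E|\Theta(U)-M(R(U))|^2\le4L^2\,\mathbb E\zeta^2 .$$

PROOF. (a) Let $q$ be the density of $\zeta$ and put $\varsigma=\sigma+1/T$. The score $S=(q'/q)(\zeta)$ is the conditional expectation, given $\zeta$, of the score of either nondegenerate summand. Hence $\|S\|_4\le C/\varsigma$ by (4.4). The density of $W$ is $p_W(w)=\mathbb Eq(w-a(U))$. Differentiating $M(w)=\mathbb E[\Theta(U)q(w-a(U))]/p_W(w)$ gives
$$M'(w)=\mathbb E[\{\Theta(U)-M(W)\}S\mid W=w].$$
By Hölder's inequality, $\|M'(W)\|_{4/3}\le Ce/\varsigma$.

Let $k(t)=\mathbb E[\zeta1\{\zeta>t\}]/q(t)$ be the Stein kernel of $\zeta$. It is characterized by $\mathbb E[\zeta F(\zeta)]=\mathbb E[k(\zeta)F'(\zeta)]$ for smooth test functions $F$. Consequently $k(\zeta)=\mathbb E[\sigma^2+T^{-2}k_V(V)\mid\zeta]$, where the Stein kernel of $V$ satisfies $k_V(t)\le C(1+t^2)$ by (4.4). So $\|k(\zeta)\|_4\le C\varsigma^2$. By symmetry,
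$$k(t)q(t)=\mathbb E[\zeta1\{\zeta>|t|\}]\ge\mathbb E|\zeta|\ \mathbb P(\zeta>|t|)\ge c\varsigma\,\mathbb P(\zeta>|t|). \tag{4.7}$$

Fix $w$, and consider the events
$$E_1=\{W\le w\},\qquad E_2=\{a(U)\le w\},\qquad E_3=\{R(U)\le w\}.$$
The events $E_2$ and $E_3$ are nested, and $\mathbb P(E_3)=\mathbb P(E_1)$. Thus $\mathbb P(E_2\triangle E_3)\le\mathbb P(E_1\triangle E_2)$, and (4.7) gives
$$\mathbb P(E_1\triangle E_3)\le2\,\mathbb P(\zeta>|w-a(U)|)\le\frac C\varsigma\,p_W(w)\,\mathbb E[k(\zeta)\mid W=w].$$
The event $E_1\triangle E_3$ says that $w$ lies between $W$ and $R(U)$. Therefore
$$\mathbb E|M(W)-M(R(U))|\le\int|M'(w)|\,\mathbb P(E_1\triangle E_3)\,dw\le\frac C\varsigma\|M'(W)\|_{4/3}\|k(\zeta)\|_4\le Ce .$$
The triangle inequality proves (a).

(b) Write $\Theta=\Lambda\circ a$, and extend $\Lambda$ by linear interpolation to an $L$-Lipschitz map on $\mathbb R$. Since $M(W)$ is an orthogonal projection, both $e$ and $\|M(W)-\Lambda(W)\|_2$ are at most $\|\Lambda(a(U))-\Lambda(W)\|_2\le L\|\zeta\|_2$. Now use that $R(U)$ has the law of $W$ and that $\|R(U)-a(U)\|_2\le\|\zeta\|_2$. □

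**Proof of the upper bound in Theorem 3.** Work on the event of Proposition 2. It suffices to show that $\int|\hat\theta-\theta|\,d\tau\le C/T$. Below, $\|\cdot\|$ is the $L^2$ norm in $\tau$ alone.

Let $M_x(w)=\mathbb E[\theta(U)\mid H(U|x)+\zeta=w]$. Implicit differentiation of $\mathbb P\{H(U|x)+\zeta\le R(\tau|x)\}=\tau$ gives
$$D(\tau,x):=\nabla_xR(\tau|x)=M_x(R(\tau|x)).$$
Let $\pi(t)=\frac{15}8(1-t^2)^2$, so that $\mathbb E\pi(x_j)=1$. Integration by parts gives
$$\bar D_j(\tau):=\mathbb E_x[\pi(x_j)D_j(\tau,x)]=-\mathbb E_x[\pi'(x_j)R(\tau|x)]. \tag{4.8}$$

For fixed $x$, apply Lemma 1 with $a=H(\cdot|x)$ and $\Theta_j=\sqrt{\pi(x_j)}\,\theta_j$. Its quantity $e$ is
$$e(x)^2=\sum_j\pi(x_j)\big\{\|\theta_j\|^2-\|D_j(\cdot,x)\|^2\big\}.$$
Averaging over $x$ and decomposing around the weighted mean $\bar D_j$, we obtain
$$\Delta:=\|\theta\|^2-\|\bar D\|^2=\mathbb E_xe(x)^2+\sum_j\mathbb E_x\big[\pi(x_j)\|D_j(\cdot,x)-\bar D_j\|^2\big]. \tag{4.9}$$
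Since $\pi$ is bounded, Jensen's inequality and Lemma 1(a) give
$$\int_0^1|\theta-\bar D|\,d\tau\le C\,\mathbb E_xe(x)\le C\sqrt\Delta . \tag{4.10}$$
The same statements hold for $(\hat H,\hat\zeta)$. Denote the corresponding quantities by $\bar D^\dagger$ and $\Delta^\dagger$.

*One of $\Delta,\Delta^\dagger$ is small.* One of $\zeta,\hat\zeta$ has no Gaussian part. The argument is symmetric, so suppose that $\zeta=V/T$. For $\tau<\tau'$, (4.3) reads $\sum_j|\theta_j(\tau')-\theta_j(\tau)|\le h_0(\tau')-h_0(\tau)$. Since $\sqrt{\pi(t)}\le3(1-|t|)$,
$$|\Theta(\tau')-\Theta(\tau)|\le3\sum_j(1-|x_j|)\,|\theta_j(\tau')-\theta_j(\tau)|\le3\{H(\tau'|x)-H(\tau|x)\}.$$
Thus Lemma 1(b) applies with $L=3$. The last sum in (4.9) can only increase when $\bar D_j$ is replaced by $\theta_j$. Hence $\Delta\le C/T^2$.

*The two are nearly equal.* The functions $\pi'(x_j)$ are orthogonal. By (4.8) and Bessel's inequality,
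$$\|\bar D-\bar D^\dagger\|\le C\|R-\hat R\|_2\le CN^{-c}. \tag{4.11}$$
Next, $\int R(\tau|x)^2d\tau=\int H(\tau|x)^2d\tau+\mathbb E\zeta^2$. Because $H$ is affine in $x$, it follows that
$$\mathbb E_x\Big[(x_j^2-\tfrac13)\int_0^1R(\tau|x)^2d\tau\Big]=\tfrac4{45}\|\theta_j\|^2 .$$
The unknown noise variance has dropped out. Consequently $\big|\|\theta_j\|^2-\|\hat\theta_j\|^2\big|\le CN^{-c}$ for every $j$. Proposition 1(a), applied to $H$ and $\hat H$ with accuracy $\eta$, gives
$$\big|\|\theta\|^2-\|\hat\theta\|^2\big|\le C\eta^{-A}N^{-c}+6\eta^2 .$$
Take $\eta$ to be a small negative power of $N$. Together with (4.11), this yields $|\Delta-\Delta^\dagger|\le CN^{-c}$.

Both $\Delta$ and $\Delta^\dagger$ are therefore at most $C/T^2$. Combining (4.11) with (4.10) for the two models completes the proof. □

### 4.4. Lower Bounds

We use Le Cam's method in the following form. Suppose that two priors each give mass $1-o(1)$ to the model class, that the target takes one fixed value under each, and that the two laws of the sample are within total variation $1/2$. Then the minimax risk is at least a constant times the distance between the two values. Since $y$ can be rescaled, it suffices to verify (2.2) up to a constant factor.

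With independent standard normal $\xi_{j\ell}$, define the random additive function
$$G_m(x)=\frac1{\sqrt{(d-1)m}}\sum_{j=2}^d\sum_{\ell=1}^m\xi_{j\ell}\psi_\ell(x_j).$$
Let $0<\sigma\le1$ and $m=\lceil(d/\sigma^2)^\alpha\rceil$. With probability at least $1-de^{-cm}=1-o(1)$, we have $\sum_\ell\xi_{j\ell}^2\le2m$ for all $j$. On this event $\|\sigma G_m\|_2\le2\sigma$, and every component of $\sigma G_m$ has squared $K$-norm at most $C\sigma^2m^{1/\alpha}/d\le C$. In the linear case take $m=1$. Then $\|G_1\|_2\le2$ with probability $1-o(1)$, and this also bounds the component norms.

Given the design, the vector $(G_m(x^{(i)}))_{i\le n}$ is centered Gaussian. Call its covariance matrix $\Sigma_m$.

LEMMA 2. *There is a constant $C$ such that, with $\gamma=C+n/m$ and $0<t<1$,*
$$\mathbb E\|\Sigma_m-I\|_F^2\le\frac{n\gamma}{d-1},\qquad \mathbb P\{\Sigma_m\not\succeq(1-t)I\}\le n\exp\Big\{-\frac{(d-1)t^2}{2\gamma}\Big\}.$$

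PROOF. Assumptions 1 and 2, applied to the span of $\psi_1,\dots,\psi_m$, give $\sum_{\ell\le m}\psi_\ell^2\le Cm$. This is also clear in the linear case. The matrix $\Sigma_m$ is the average of $d-1$ independent positive semidefinite matrices $X_j$ with entries
$$(X_j)_{ii'}=m^{-1}\sum_{\ell\le m}\psi_\ell(x_j^{(i)})\psi_\ell(x_j^{(i')}).$$
We have $\mathbb EX_j=I$. Because the $\psi_\ell$ are centered, $\mathbb EX_j^2$ is diagonal, with entries at most $\gamma$. This gives the first bound.

For $z>0$, the inequality $e^{-u}\le1-u+u^2/2$ on $u\ge0$ gives $\mathbb Ee^{-zX_j}\preceq e^{-z+z^2\gamma/2}I$. By [16, Theorem 3.6], independent symmetric matrices $Y_j$ satisfy
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_j Y_j\Big)\ge b\Big\}\le e^{-zb}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{zY_j}\Big).$$
Take $Y_j=-X_j$, $b=-(d-1)(1-t)$ and $z=t/\gamma$. □

When $\Sigma_m\succeq(1-t)I$, the values of $G_m$ at the design points have the law of i.i.d. $N(0,1-t)$ noise plus an independent Gaussian vector. All three constructions below rest on this decomposition.

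**Proof of Theorem 2.** If $d\le n^2$, then $\log N\asymp\log n$ and Theorem 1 gives the upper bound. Otherwise the zero estimator does. In the constructions below $f_1=h_1$, which is an orthogonal projection of $H$. It therefore suffices to prove the lower bound for $f_1$.

Put $m=\lceil d^\alpha\rceil$ and $\psi=\psi_1/\|\psi_1\|_\infty$. By Lemma 2, $\Sigma_m\succeq I/2$ with probability $1-o(1)$. We condition on such a design.

*First construction.* Let $\omega^2=12\log n$, and consider
$$y=Z\pm\omega^{-1}\psi(x_1)\sin(\omega Z)+G_m(x).$$
The right side is nondecreasing in $Z$, so both models have the form (2.1). Their components $f_1$ are at $L^1$ distance at least $c/\omega$.

Decompose the values of $G_m$ into i.i.d. noise $Z'/\sqrt2$ and an independent vector, and reveal the latter. Given $Z+Z'/\sqrt2$, the variable $Z$ is normal with variance $1/3$. By the Fourier series of the wrapped normal density, $\omega Z$ modulo $2\pi$ is then within total variation $Ce^{-\omega^2/6}$ of uniform. If it were exactly uniform, the sign would not affect the law of an observation. The two samples are therefore within total variation $Cne^{-\omega^2/6}+o(1)=o(1)$. This gives the lower bound $c/\sqrt{\log n}$.

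*Second construction.* We may now assume $\rho_n\ge(\log n)^{-1/2}$. Since $\alpha<1$, this implies $n/d\to0$. Let $\sigma=c_1\min(1,\rho_n)$ for a small constant $c_1$, and let $m'=\lceil(d/\sigma^2)^\alpha\rceil$. Rescale the function in Assumption 3 so that $u<1$, and put $t_\pm=(1/u\pm u)/2$. Then
$$t_\pm>0,\qquad t_+^2=t_-^2+1,\qquad t_+-t_-=u .$$
With $G'_{m'}$ independent of $G_m$, compare
$$y=\sigma t_+(x_1)Z+G_m(x)\qquad\text{and}\qquad y=\sigma t_-(x_1)Z+\sigma G'_{m'}(x)+G_m(x).$$
Both have the form (2.1). Their components $f_1$ differ by $\sigma z_\tau(u-\mathbb Eu)$, where $z_\tau$ is the normal quantile. This difference has norm at least $c\sigma$.

Given the design, the two response vectors are centered Gaussian. Their covariance matrices dominate $I/2$ and differ by $\sigma^2(\Sigma_{m'}-I)$. By Pinsker's inequality, their total variation distance is at most $C\sigma^2\|\Sigma_{m'}-I\|_F$. Lemma 2 bounds the expected square of this quantity by
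$$\frac{Cn}d+\frac{C\sigma^{4+2\alpha}n^2}{d^{1+\alpha}}\le o(1)+Cc_1^{4+2\alpha}.$$
For small $c_1$, we obtain the lower bound $c\min(1,\rho_n)$. The last assertion of the theorem follows from this bound and Theorem 1. □

**Proof of the lower bounds in Theorem 3.** With $m=1$ and $\psi(t)=t$, the first construction above is linear. Lemma 2 applies when $d\ge Cn\log n$, and we obtain the bound $c/\sqrt{\log n}$ for $\beta_1$.

If $\log d\ge c_1n$ along a subsequence, consider the $d$ models $y=bx_j+Z$. Their pairwise Kullback–Leibler divergences are $nb^2/3$. For a small constant $b$, Fano's inequality shows that the risk stays bounded away from zero. □

**Proof of Theorem 4.** Constants may now depend on $\tau$ and $\delta$, and we may assume $\delta\le1/2$. Let $\eta=n^{-\delta/3}$ and fix an integer $k>6/\delta$. Take $m=\lceil d^\alpha\rceil$, or $m=1$ in the linear case. Put $t=\sigma G_m(x)$, with $\sigma$ a constant small enough for the norm constraints.

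With probability $1-o(1)$, we have $\Sigma_m\succeq(1-\eta)I$ by Lemma 2, and $\max_i(\Sigma_m)_{ii}\le1+\eta$ by Hoeffding's inequality. Given such a design, we can write
$$t^{(i)}=w_i+\sigma\sqrt{1-\eta}\,Z_i ,$$
where the $Z_i$ are i.i.d. standard normal and $w$ is an independent centered Gaussian vector with $\operatorname{Var}w_i\le2\eta$. Let $\phi$ be the $N(0,\sigma^2(1-\eta))$ density.

We construct a perturbation that moves the quantile but is almost invisible after averaging over $Z_i$. Let $\tau_*=\min(\tau,1-\tau)$, and choose smooth functions as follows:

- $\chi$ is supported in $[-\tau_*/4,\tau_*/4]$ and equals one on $[-\tau_*/8,\tau_*/8]$;
- $\chi_\ell^\pm$ is supported in $\pm[\tau_*/2,\tau_*]$, with $\int\chi_\ell^\pm(u)u^{\ell'}du=1\{\ell=\ell'\}$ for $0\le\ell,\ell'<k$;
- $\vartheta$ equals zero on $(-\infty,-1]$ and one on $[1,\infty)$.

Define
$$\Psi_\pm(y,t)=\sum_{\ell<k}\frac{\chi_\ell^\pm(y-t)}{\phi(t)}\int\chi(u)u^\ell\phi(y-u)\,du,$$
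$$\Psi(y,t)=\chi(y-t)-\vartheta(y)\Psi_+(y,t)-\{1-\vartheta(y)\}\Psi_-(y,t).$$
Then $\Psi=1$ for $|y-t|\le\tau_*/8$, and $\Psi=0$ for $|y-t|\ge\tau_*$.

On the relevant supports, the ratio $\phi(y-u)/\phi(t)$ is at most $Ce^{-c|y|}$. This holds in $\Psi_+$ when $y\ge-1$, and in $\Psi_-$ when $y\le1$. Hence $|\partial_y\Psi|\le C$. By the choice of $\chi_\ell^\pm$, for every $y$ and every polynomial $P$ of degree less than $k$,
$$\int\Psi(y,t)P(t)\phi(t)\,dt=0 . \tag{4.12}$$
The same identity holds for $\partial_y\Psi$.

Let $F_0$ be the uniform distribution function on $[-\tau,1-\tau]$. For $b\in\{0,b_*\}$, give $y$ the conditional distribution function
$$F_0(y-t)-b\,\psi(x_1)\Psi(y,t).$$
For a small constant $b_*\le\tau_*/16$, its density lies in $[1/2,2]$ on its support, and its $\tau$-quantile is $t+b\psi(x_1)$. Both priors are thus concentrated on $\mathcal P_d(\tau)$, and their components $f_1$ differ by $b_*\psi$.

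Reveal $w$. The observations are then conditionally independent, and the $L^1$ distance between the two densities of the $i$th response is at most
$$b_*\int\Big|\int\partial_y\Psi(y,t)\,\phi(t-w_i)\,dt\Big|\,dy .$$
Expand $\phi(t-w_i)$ in $w_i$ to degree $k-1$. The Taylor polynomial contributes nothing, by (4.12), and the remainder has $L^1(dt)$ norm at most $C|w_i|^k$. Since $\int|\partial_y\Psi(y,t)|\,dy\le C$ for each $t$, the display is at most $C|w_i|^k$.

The total variation distance between the two samples is therefore at most $Cn\eta^{k/2}+o(1)=o(1)$. Le Cam's method completes the proof. □
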